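# THE TWO-THIRDS CAP IN ENTROPY-REGULARIZED BINARY GAMES: A LIMIT ON GADGETS AND P-HARDNESS BEYOND IT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximate logit equilibria of binary polymatrix games are known to be PPAD-complete below an explicit accuracy barrier, except that the residual lower bound stops at tolerance 2/3. We show that approximate equilibria can be superposed from exactly this tolerance on. Consequently, no network of any size then implements NOR on signals whose two code sets have disjoint convex hulls. The cap is a true complexity threshold when each player with several inputs takes at least half its input weight from a player that nobody else reads: there the frontier is the smaller of the barrier and 2/3. A weaker form of hardness nevertheless reaches the full barrier. For payoffs in $[-1,1]$ and fixed rationality and tolerance, the problem is in NC above the barrier at that rationality and P-hard below it. For succinctly described games, the corresponding separation is unconditional. PPAD-hardness beyond 2/3 for unrestricted games remains open.

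## 1 INTRODUCTION

Entropy regularization turns best responses into logit responses (McKelvey and Palfrey, 1995). Anonymous (2026), cited below as [A], determined how accurately the resulting equilibria of binary games can be computed, but left one region unclassified. The residual tolerance needed by their algorithm tends to one as interactions strengthen, whereas their hardness proof stops at $2/3$. They attribute this cap to their particular gates. We ask whether other gates could remove it, and which lower bounds hold beyond it.

**Model and Accuracy.** A binary polymatrix game has logit response

$$F(x)=\tanh(Ax+b),\qquad x\in[-1,1]^n,\qquad A_{ii}=0 .$$

We call $(Ax+b)_i$ the *field* of player $i$, and $j$ an *input* of $i$ if $A_{ij}\ne0$. A *$g$-solution* of $(A,b)$ is a point $x\in[-1,1]^n$ with $\ell(x_i,F_i(x))\le g$ for all $i$. The loss is the residual $\ell(x,y)=|x-y|$ unless stated otherwise. We also consider the KL divergence between the distributions on $\{\pm1\}$ with means $x$ and $y$.

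Two quantities measure interaction strength: the *gain* $\rho(|A|)$ and the *field bound*

$$R=\max_i\Big(|b_i|+\sum_j|A_{ij}|\Big)\ \ge\ \rho(|A|).$$

Games with payoffs in $[-1,1]$ and rationality $K$ give exactly the maps with $R\le K$. Indeed, each field is $K/2$ times a payoff difference, and the converse is [A, Proposition F.1].

For $K>1$, let $s_K>0$ solve $s=\tanh(Ks)$. The *barrier* is

$$\mathfrak H(K)=\max_{0\le z\le s_K}\ell(z,\tanh Kz),$$

written $\mathfrak B(K)$ for the residual. For both losses it is continuous and increasing [A, Corollary 2.3]. At gain at most $K$, a residual $g$-solution can be found in polynomial time if $g>\mathfrak B(K)$. The problem is PPAD-complete if $g<\min\{\mathfrak B(K),2/3\}$ [A, Theorems 1.1 and 1.2]. These bounds separate once $K$ exceeds about $6.27$.

In all complexity statements, $g>0$ and $K$ are fixed rationals, and the game is rational.

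### 1.1 Contributions and Main Results

Our first results involve the tolerances

$$g_k=1-\frac1{2k-1},\qquad k=2,3,\dots,\qquad\text{that is,}\quad \tfrac23,\ \tfrac45,\ \tfrac67,\ \dots$$

**Theorem 1.1 (Superposition).** *Let $k\ge2$ and $g\ge g_k$. For every real matrix $A$ and all biases with $b^1+\dots+b^k=b^{k+1}+\dots+b^{2k}$, there are $g$-solutions $x^j$ of $(A,b^j)$ with*

$$x^1+\dots+x^k=x^{k+1}+\dots+x^{2k}.$$

*For every $g<g_k$, this fails already for one player.*

An *encoding* is a pair of nonempty sets $S_0,S_1\subset\mathbb R^m$ with disjoint convex hulls. A *NOR gadget* consists of a game $(A,b)$, input matrices $C,C'$, and an affine output map $O$. Whenever $u\in S_z$ and $u'\in S_{z'}$, every $g$-solution $x$ of $(A,b+Cu+C'u')$ must satisfy $O(x)\in S_{\mathrm{NOR}(z,z')}$. Size, weights, internal cycles, and $m$ are unrestricted. The amplified NOR gate of [A] is an example with $m=1$.

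**Corollary 1.2 (The Cap Is Optimal for Gadgets).** *Some encoding admits a NOR gadget at tolerance $g$ if and only if $g<2/3$.*

The same slack also gives an algorithm. Call a player with at least two inputs a *junction*. A game is *$D$-anchored* if every junction $i$ has an input $p$, its *anchor*, that is an input of no other player and satisfies

$$|A_{ip}|\ge \frac1D\sum_j|A_{ij}|.$$

For example, subdivide every edge of a digraph of in-degree at most $D$. Every game on the resulting graph is $D$-anchored.

**Theorem 1.3 (Anchored Games).** *Fix an integer $D\ge2$.*

*(a) If $g\ge g_D$, a $g$-solution of a $D$-anchored game can be found in NC, whatever its gain.*

*(b) If $g<g_D$, this problem is P-hard, even for acyclic games of in-degree at most $D$.*

*(c) If $K>1$ and $g<\min\{\mathfrak B(K),2/3\}$, it is PPAD-complete for $2$-anchored games of gain at most $K$, even with maximum degree three and bounded fields.*

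Thus $\min\{\mathfrak B(K),2/3\}$ is the exact frontier for $2$-anchored games. Part (c) also lowers the degree bound of [A] from six to three, at fixed margins and with gain bounded rather than prescribed.

Here NC means polylogarithmic time on polynomially many processors. P-hardness means that a logarithmic-space reduction encodes a circuit's value in the sign of one coordinate of every $g$-solution.

The last theorem has no cap, and it uses the smallest rationality at which gain $K$ can occur.

**Theorem 1.4 (The Full Barrier at Rationality $K$).** *Fix $K>1$ and either loss, and consider games with $R\le K$.*

*(a) If $g>\mathfrak H(K)$, a $g$-solution can be found in NC.*

*(b) If $g<\mathfrak H(K)$, finding one is P-hard, even for acyclic games with $A\ge0$ and degree bounded in terms of $K$ and $g$.*

Part (a) is essentially the algorithm of [A]. Part (b) is the new direction.

A *succinct game* is given by a Boolean circuit that maps a player's name to its bias and the list of its inputs and weights. A *local solver* is a deterministic algorithm that receives this circuit and a name $i$ and returns $x_i$. For each game, its answers must together form a $g$-solution.

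**Corollary 1.5 (An Unconditional Threshold).** *Fix $K>1$ and either loss. Succinct games with $R\le K$ have a polynomial-time local solver if $g>\mathfrak H(K)$, and have none if $g<\mathfrak H(K)$.*

**Table 1:** Residual frontiers at fixed parameters.

| Games | Easy side | Hard side |
|---|---|---|
| Gain $\le K$ [A] | Polynomial time above $\mathfrak B(K)$ | PPAD-complete below $\min\{\mathfrak B(K),2/3\}$ |
| $2$-anchored, gain $\le K$ | Polynomial time above $\min\{\mathfrak B(K),2/3\}$ | PPAD-complete below it |
| $D$-anchored | NC at and above $g_D$ | P-hard below it |
| $R\le K$ | NC above $\mathfrak B(K)$ | P-hard below it |

We do not close the gap in the first row. Corollary 1.2 excludes gate-by-gate reductions with the stated encodings, not all reductions.

### 1.2 Related Work

The closest result is [A, Lemma D.3], which shows that a single affine NOR field on interval signals requires $g<2/3$. Corollary 1.2 covers arbitrary networks and vector signals. Theorem 1.3(c) reuses the gate fields and relay chains of [A] and dispenses with their latches. Tight thresholds are known for threshold games (Deligkas et al., 2024) and generalized circuits (Kanellopoulos and Melissourgos, 2026), whose gates and error conventions differ from ours. Wang (2026) gives a sharp Euclidean stability condition for logit maps.

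Theorem 1.1 is inspired by polymorphisms, which obstruct gadget reductions between promise constraint problems (Barto et al., 2021). Our solutions must be chosen jointly, by a fixed-point argument. The resulting condition on Boolean functions is the classical asummability condition of threshold logic (Elgot, 1961).

Computing with unreliable signals by voting goes back to von Neumann (1956). Our voting recursion is the near-unanimity interpolation of Baker and Pixley (1975). Hirt and Maurer (2000) use a similar recursion in secure computation. We apply it to all small tuples of circuit wires, so that evaluating a circuit needs arbitrarily little more accuracy than copying a bit.

### 1.3 Proof Roadmap

**1. Superposition (Section 2).** Shrinking a response leaves room for an additive correction. At tolerance $2/3$, the correction can cancel any second difference.

**2. Anchored Games (Section 3).** An anchor spends the same room cancelling the other inputs of its junction. A sparse reduction gives the matching PPAD bound.

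**3. Hardness Beyond the Cap (Section 4).** We evaluate circuits using only votes in which at most one input is unreliable.

## 2 Superposition and the Limit of Gadgets

We first identify a band of strategies that are always accurate enough. Let $\operatorname{clip}$ denote projection onto $[-1,1]$.

**Lemma 2.1 (Safe Band).** *Let $k\ge2$, $c=k/(2k-1)$, and $\phi\in\{\tanh,\operatorname{clip}\}$. If $|x-c\phi(h)|\le1-c$, then $|x|\le1$ and $|x-\tanh h|\le g_k$.*

*Proof.* The first claim follows from $|\phi|\le1$. For $h\ge0$ we have $c\phi(h)\le\tanh h\le\phi(h)$. When $\phi=\operatorname{clip}$, the left inequality uses concavity and $\tanh1>2/3\ge c$. By oddness, $|\tanh h-c\phi(h)|\le1-c$ for all $h$. Finally, $2(1-c)=g_k$. □

*Proof of Theorem 1.1.* Put $\epsilon_j=1$ for $j\le k$ and $\epsilon_j=-1$ otherwise. The set

$$\mathcal X=\Big\{(x^1,\dots,x^{2k})\in([-1,1]^n)^{2k}:\ \sum_j\epsilon_jx^j=0\Big\}$$

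is nonempty, compact, and convex. For a point of $\mathcal X$ and $c=k/(2k-1)$, define

$$h^j=Ax^j+b^j,\qquad E=\sum_j\epsilon_j\tanh h^j,\qquad \hat x^j=c\tanh h^j-\frac{c\,\epsilon_j}{2k}E .$$

Then $\sum_j\epsilon_jh^j=0$ and $\sum_j\epsilon_j\hat x^j=0$.

Fix a player $i$. The two groups of fields have equal means, so $h_i^j\le h_i^{j'}$ for some $j\le k<j'$. These two terms together contribute at most zero to $E_i$, and each other term contributes at most one. Hence $E_i\le2k-2$, and symmetrically $E_i\ge-(2k-2)$. Therefore

$$|\hat x_i^j-c\tanh h_i^j|\le \frac{c(k-1)}k=1-c .$$

By Lemma 2.1, the continuous map $x\mapsto\hat x$ sends $\mathcal X$ into itself, and $\|\hat x^j-\tanh h^j\|_\infty\le g_k$. A Brouwer fixed point gives the required solutions.

For sharpness, take one player, $A=0$, and $t>0$. Give the first group biases $t,\dots,t$ and the second group biases $(2k-1)t,-t,\dots,-t$. Put $P=\tanh t-g$. Solutions in the first group sum to at least $kP$, and those in the second sum to at most $1-(k-1)P$. Equal sums require $P\le1/(2k-1)$, which fails for large $t$ when $g<g_k$. □

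The existence proof applies unchanged to every continuous nondecreasing response with values in $[-1,1]$.

We next turn superposition into a restriction on computation. Say that $f:\{0,1\}^N\to\{0,1\}$ is *forced* at tolerance $g$ if there are a matrix $A$, affine maps $b(\cdot)$ and $O$, and an encoding such that, for every $z$, every $g$-solution $x$ of $(A,b(z))$ has $O(x)\in S_{f(z)}$.

**Proposition 2.2.** *If $f$ is forced at tolerance $g\ge g_k$, then no $k$ points of $f^{-1}(0)$ have the same sum as $k$ points of $f^{-1}(1)$, repetitions allowed.*

*Proof.* Otherwise the corresponding biases satisfy the hypothesis of Theorem 1.1. The two groups of outputs then have the same average, which lies in both convex hulls. □

Below $g_D$, single players implement two partial gates on $D$ inputs. Choose rationals $P,t$ with

$$\frac1{2D-1}<P<1-g,\qquad \tanh t\ge P+g. \tag{1}$$

Call a value *high* if it is at least $P$ and *low* if it is at most $-P$. In a $g$-solution, a field at least $t$ makes its player high, and a field at most $-t$ makes it low. For $u\in[-1,1]^D$, put

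$$H^\pm(u)=\frac{2t}{(2D-1)P-1}\Big(\sum_{j=1}^Du_j\pm\frac{1+P}2\Big). \tag{2}$$

**Lemma 2.3.** *We have $H^+\ge t$ if at least $D-1$ inputs are high, and $H^+\le-t$ if all are low. Likewise, $H^-\le-t$ if at least $D-1$ inputs are low, and $H^-\ge t$ if all are high.*

*Proof.* In the first two cases, $\sum_ju_j\ge(D-1)P-1$ and $\sum_ju_j\le-DP$, respectively. Substitute these bounds in (2). The other cases follow from $H^-(u)=-H^+(-u)$. □

*Proof of Corollary 1.2.* If $g<2/3$, take $D=2$. One player with field $-H^+$ is a NOR gadget for $S_1=[P,1]$ and $S_0=[-1,-P]$.

Suppose a gadget exists for some $g\ge2/3$. Fix $u_0\in S_0$ and $u_1\in S_1$, and present a bit $z$ as $u_0+z(u_1-u_0)$. Wire four copies as

$$w=\mathrm{NOR}(z,z'),\qquad \text{output}=\mathrm{NOR}\big(\mathrm{NOR}(z,w),\mathrm{NOR}(z',w)\big).$$

All connections are affine, so the copies form one game whose biases are affine in $(z,z')$. Applying the gadget guarantee in topological order shows that this game forces the indicator of $z=z'$. Since $(0,0)+(1,1)=(0,1)+(1,0)$, this contradicts Proposition 2.2. □

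Only the final output needs separated convex hulls. Changing the encoding on internal wires therefore does not help.

## 3 The Exact Frontier for Anchored Games

### 3.1 Cancelling Inputs

An anchor influences only its junction, so it can spend its whole error allowance there.

*Proof of Theorem 1.3(a).* Put $c=D/(2D-1)$ and $\sigma=2c-1=1/(2D-1)$. Select one anchor per junction. Given $y\in[-1,1]^n$, define

$$x_p=cy_p-\sigma\sum_{j\ne p}\frac{A_{ij}}{A_{ip}}\,y_j\quad\text{if $p$ is the anchor of $i$},\qquad x_j=\sigma y_j\quad\text{for all other players.}$$

Both $\sigma(D-1)$ and $c-\sigma$ equal $1-c$. Hence $|x_j-cy_j|\le1-c$ for every player.

No input of a junction $i$ other than its anchor $p$ is an anchor. Thus $(Ax)_i=cA_{ip}y_p$. If $i$ has a single input $j$, then $j$ is not an anchor and $(Ax)_i=\sigma A_{ij}y_j$. In every case,

$$(Ax+b)_i=\alpha_iy_{\pi(i)}+b_i$$

for a rational $\alpha_i$ and a player $\pi(i)$. For players without inputs, take $\alpha_i=0$ and $\pi(i)=i$. By Lemma 2.1, $x$ is a $g_D$-solution whenever

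$$y_i=\operatorname{clip}(\alpha_iy_{\pi(i)}+b_i)\qquad\text{for all }i. \tag{3}$$

It remains to solve (3) exactly. Each map in (3) has the form $f(s)=\operatorname{median}(l,\alpha s+\beta,u)$. This form is closed under composition: $f_2\circ f_1$ has endpoints $f_2(l_1),f_2(u_1)$, and its affine part is the composition of the two affine parts. A balanced tree therefore composes up to $n$ such maps in NC. Bit lengths grow by a constant factor at each of $O(\log n)$ levels, so they remain polynomial.

Use pointer doubling to list the orbits of $\pi$ and select the least player on each cycle. Compose the maps around that cycle. The result has a fixed point among $l$, $u$, and, if $\alpha\ne1$, $\beta/(1-\alpha)$. Assign it to the selected player. Every other player obtains its value by composing along its orbit up to the first selected player. These values satisfy (3). □

### 3.2 A Matching Reduction of Degree Three

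Pure-Circuit asks for values in $\{0,1,\perp\}$ satisfying three kinds of gates, each on distinct nodes:

- NOT negates an input in $\{0,1\}$.
- NOR outputs $1$ if both inputs are $0$, and outputs $0$ if either is $1$.
- PURIFY has two outputs, at least one in $\{0,1\}$. Both equal the input if it lies in $\{0,1\}$.

The problem is PPAD-complete even when each node is the output of exactly one gate and the input of exactly one gate (Deligkas et al., 2024, Corollary 2.3).

*Proof of Theorem 1.3(c).* Choose rationals $a\in(1,K)$ and $P_0>0$ with $\tanh(aP_0)-P_0>g$. They exist because $g<\mathfrak B(K)$. Since $P_0<1-g$, we can choose $P\ge P_0$ and $t$ as in (1), with $D=2$.

Represent each node by a directed path consisting of a *head*, $L$ *relays*, and a *tail*. A relay's field is $a$ times its predecessor's value. The tail's field is $t/P_0$ times the last relay's value. Decode a high tail as $1$, a low tail as $0$, and any other tail as $\perp$.

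If the head's field is at least $t$, then the head and all relays are at least $P_0$, so the tail is high. The negative case is symmetric. Writing $u,u'$ for the input tails of a gate, give its output heads the fields

$$\text{NOT: }-\frac tPu,\qquad \text{NOR: }-H^+(u,u'),\qquad \text{PURIFY: }\frac{2t}Pu+t\ \text{ and }\ \frac{2t}Pu-t .$$

The NOT constraint is immediate, and Lemma 2.3 gives NOR. For PURIFY, a high or low input gives both fields its sign and magnitude at least $t$. For arbitrary $u$, the first field is at least $t$ if $u\ge0$, and the second is at most $-t$ if $u\le0$. Every $g$-solution thus decodes to a Pure-Circuit solution.

The only junctions are NOR heads. Their two inputs have equal weights and feed nobody else, so the game is $2$-anchored. Each player has at most three neighbors.

Let the constant $W$ bound the row sums of $|A|$ at heads and tails. The players form $L+2$ cyclically ordered layers, of which $L$ have row sum $a$. Hence

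$$\rho(|A|)^{L+2}\le\big\||A|^{L+2}\big\|_\infty\le W^2a^L\le K^{L+2}$$

for a sufficiently large constant $L$. Membership in PPAD, for certified solutions at any positive tolerance, is [A, Proposition G.1]. □

## 4 Hardness Beyond the Cap

Past $2/3$, Corollary 1.2 prevents us from evaluating a circuit gate by gate on separately encoded wires. We instead keep a player for every function of every small set of wires.

### 4.1 Computing with Nearly Unanimous Votes

Fix $k\ge3$. A *voting network* is an acyclic digraph of *sources* labelled $\pm1$, *copies* with one input, and *voters* with $k$ inputs. Some nodes are *decided*, with a sign, by the following rules:

- A source is decided with its label.
- A copy of a decided node is decided with the same sign.
- A voter is decided with sign $s$ if at least $k-1$ of its inputs are decided with sign $s$.

Nothing will be assumed about the values of undecided nodes.

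**Lemma 4.1 (Voting Simulation).** *Fix $k\ge3$. Given a Boolean circuit of fan-in two and its input, one can construct in logarithmic space a voting network of out-degree at most two in which a designated node is decided, with sign $+1$ exactly when the circuit accepts.*

*Proof.* Number the $N$ wires topologically, input wires first, and let $z^*$ be their true values. Put $r=\binom k2$. Create a node $[I,f]$ for each set $I$ of at most $r$ wires and each $f:\{0,1\}^I\to\{\pm1\}$. We arrange, by induction on $\max I$, that $[I,f]$ is decided with sign $f(z^*_I)$.

If $I$ contains only input wires, make $[I,f]$ a source with this sign. Otherwise, replace the last wire of $I$ by its predecessors. This gives a set $J$ of at most $r+1$ wires, all earlier than $\max I$. Substituting that wire's gate into $f$ gives $f':\{0,1\}^J\to\{\pm1\}$ with $f'(z^*_J)=f(z^*_I)$.

For each $X\subseteq\{0,1\}^J$, we create a node $[I,f,X]$ such that

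$$z^*_J\in X\quad\Longrightarrow\quad[I,f,X]\text{ is decided with sign }f'(z^*_J). \tag{4}$$

Suppose first that $|X|<k$. For each pair of points of $X$, choose a wire on which they differ. The chosen wires form a set $I'\subseteq J$ of size at most $r$, and restriction to $I'$ is injective on $X$. Hence some $f''$ satisfies $f''(z_{I'})=f'(z)$ for all $z\in X$. Let $[I,f,X]$ copy $[I',f'']$. The induction on $\max I$ gives (4).

If $|X|\ge k$, let $z^1,\dots,z^k$ be its first $k$ points. Make $[I,f,X]$ a voter with inputs

$$[I,f,X\setminus\{z^1\}],\ \dots,\ [I,f,X\setminus\{z^k\}].$$

Each point of $X$ lies in at least $k-1$ of these sets, so (4) follows by induction on $|X|$.

Finally, let $[I,f]$ copy $[I,f,\{0,1\}^J]$. Designate the node $[I,f]$ in which $I$ is the output wire and $f(z)=2z-1$.

There are $O_k(N^r)$ nodes. Each is named by at most $r$ wire indices and a constant amount of other data. Its label or inputs depend only on the descriptions of those wires, so the construction takes logarithmic space. To bound out-degrees, attach to each node a path of copies, one per outgoing edge, and let each edge leave from its own copy. □

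The source labels depend jointly on several input bits. The biases below are therefore not affine in the circuit's input, and Proposition 2.2 does not apply.

### 4.2 From Votes to Games

An average with one unreliable term approaches a plain copy as $k$ grows. This is why the lower bound reaches the scalar barrier.

*Proof of Theorem 1.4(b).* Choose $P\in(0,s_K)$ with $\ell(P,\tanh KP)>g$. Then $P<\tanh KP$. By continuity, there is $k\ge3$ for which

$$t=\frac Kk\big((k-1)P-1\big)<KP$$

satisfies $P<\tanh t$ and $\ell(P,\tanh t)>g$. Both losses increase as either argument moves away from the other. Thus, for $h\ge t$ and $x<P$,

$$\ell(x,\tanh h)\ge\ell(P,\tanh h)\ge\ell(P,\tanh t)>g .$$

In a $g$-solution, a field at least $t$ therefore forces a value at least $P$. The negative case is symmetric.

Take the network of Lemma 4.1. Give a source labelled $s$ the field $Ks$. Give a copy $K$ times its input, and a voter $K$ times the average of its inputs. Then $R=K$, $A\ge0$, and the degree is at most $k+2$.

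We claim that every $g$-solution has $sx_i\ge P$ at each node $i$ decided with sign $s$. Proceed in topological order. The field multiplied by $s$ equals $K$ at a source and is at least $KP$ at a copy. At a voter, $k-1$ inputs contribute at least $P$ each and the last contributes at least $-1$, so the product is at least $t$. This proves the claim, and the designated player reveals the circuit's value. □

These games have gain zero. Since $\mathfrak B(K)\to1$, every fixed residual tolerance below one is P-hard at gain zero. Unless $\mathrm{NC}=\mathrm P$, a bound on gain alone cannot make the algorithm of [A] parallel.

*Proof of Theorem 1.3(b).* Choose $P,t$ as in (1), and apply Lemma 4.1 with $k=D^2$. Sources have fields $\pm t$, and copies multiply their input by $t/P$. Split each voter's inputs into $D$ groups of size $D$. Feed each group to a player with field $H^-$, and feed those $D$ players to one with field $H^+$.

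Apply Lemma 2.3 twice. If at least $k-1$ inputs are high, at least $D-1$ group players are high, so the output is high. If at least $k-1$ inputs are low, every group player is low, so the output is low. Hence all decided nodes have the correct sign in every $g$-solution. Subdividing each edge by a copy preserves this property and makes the game $D$-anchored. □

### 4.3 The Upper Bound and Succinct Games

It remains to check that a constant number of rounds suffices above the barrier.

*Proof of Theorem 1.4(a).* Choose $a>K$ with $\mathfrak H(a)<g$. By [A, Theorem 2.2], the response

$$\chi_a(h)=\operatorname{sgn}(h)\min\{|h|/a,\tanh|h|\}$$

is $1/a$-Lipschitz and satisfies $\ell(\chi_a(h),\tanh h)\le\mathfrak H(a)$.

The loss is uniformly continuous on $[-1,1]\times[-\tanh K,\tanh K]$. Interpolating $\chi_a$ on a fine grid and rounding gives a fixed rational piecewise-linear $\psi:[-K,K]\to[-1,1]$ and a constant $\eta>0$ with two properties. First, $q=K\operatorname{Lip}(\psi)<1$. Second, $|x-\psi(h)|\le\eta$ implies $\ell(x,\tanh h)\le g$ for $|x|\le1$ and $|h|\le K$.

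Iterate $x^{s+1}=\psi(Ax^s+b)$ from zero. Then $\|x^{T+1}-x^T\|_\infty\le q^T\le\eta$ for a constant $T$, so $x^T$ is a $g$-solution. Each of the $T$ rounds is exact rational arithmetic in NC. □

*Proof of Corollary 1.5.* Above the barrier, compute $x_i^T$ recursively. The depth is constant, and each row has at most as many entries as the description has bits. This takes polynomial time, and all answers belong to the same profile.

Below the barrier, take a language in $\mathrm{EXP}\setminus\mathrm P$, which exists by the time hierarchy theorem (Hartmanis and Stearns, 1965). Its computation tableau is an exponential-size circuit in which the description of each wire is computable in polynomial time from its index and the input word.

Apply Lemma 4.1 without the final out-degree reduction, and use the fields from Theorem 1.4(b). Names have polynomial length, and each row is computable in polynomial time. Give unused names zero rows. We thus obtain a succinct game with $R\le K$ in polynomial time. One call to a polynomial-time local solver would decide the language, a contradiction. □

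## 5 Conclusion

The constant $2/3$ is the tolerance at which a player can absorb every second difference of its response. From there on, NOR gadgets with convexly separated signals do not exist, and $2$-anchored games are easy at every gain. Nearly unanimous votes still work, and they carry P-hardness up to the scalar barrier.

For unrestricted games, polynomial-time solvability at $2/3\le g<\mathfrak B(K)$ remains open. The simplest case we cannot decide is that of $3$-anchored games with $2/3\le g<4/5$ at large gain.

## AI Use Statement

An AI system developed and wrote this paper. The proofs have not been formally verified or independently refereed.

## References

[A] Anonymous. Sharp accuracy thresholds for entropy-regularized binary games. Under review at ICLR 2027, 2026.

K. A. Baker and A. F. Pixley. Polynomial interpolation and the Chinese remainder theorem for algebraic systems. *Mathematische Zeitschrift*, 143:165–174, 1975.

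L. Barto, J. Bulín, A. Krokhin, and J. Opršal. Algebraic approach to promise constraint satisfaction. *Journal of the ACM*, 68(4), 2021.

A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos. Pure-Circuit: Tight inapproximability for PPAD. *Journal of the ACM*, 71(5), Article 31, 2024.

C. C. Elgot. Truth functions realizable by single threshold organs. In *Switching Circuit Theory and Logical Design*, 1961.

J. Hartmanis and R. E. Stearns. On the computational complexity of algorithms. *Transactions of the American Mathematical Society*, 117:285–306, 1965.

M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*, 13(1):31–60, 2000.

P. Kanellopoulos and T. Melissourgos. Tight inapproximability for generalized circuits. *arXiv:2610.26772*, 2026.

R. D. McKelvey and T. R. Palfrey. Quantal response equilibria for normal form games. *Games and Economic Behavior*, 10(1):6–38, 1995.

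J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, pages 43–98. Princeton University Press, 1956.

T. Wang. Sharp spectral thresholds for logit fixed points. *arXiv:2605.15651*, 2026.
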